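\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\mean}{\operatorname{\mathbb{E}}}
\newcommand{\nseint}[1]{\overset{\circ}{n}_{\text{s}}(#1)}
\newcommand{\nttl}[1]{n_{\text{t}}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof} }{\hfill $\square$\par\medskip}
\newcounter{exampleno}
\newenvironment{example}{\par\medskip\refstepcounter{exampleno}\noindent{\bf Example \arabic{exampleno}} }{\hfill $\square$\par\medskip}

\title{A short existence proof for the completely random T-tessellation and its Gibbsian extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
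\maketitle

\begin{abstract}
In 2013, Kiêu, Adamczyk-Chauvat, Monod and Stoica defined a completely random T-tessellation of a bounded convex polygon. The model rests on a finiteness theorem: the sum of a non-negative power of a stable functional, over all T-tessellations supported by Poisson lines, has finite mean. Their proof invokes an enumeration bound which Kahn obtained by analysing an iterative reconstruction algorithm. A short self-contained proof is given here. For $k$ lines in general position, prescribing one point of each segment leaves at most $10^k$ tessellations, and a maximal matching of touching segments supplies such points at low cost. An explicit bound on the mean follows. Negative powers are covered when the reciprocal of the functional is stable too, and an example shows that they cannot be allowed unconditionally.
\end{abstract}

\tableofcontents

\section{Introduction}
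\label{sec:intro}

Tessellations whose vertices are T-shaped are natural models for patterns such as agricultural parcels. Random ones arise as a special case of the planar graphs of Arak, Clifford and Surgailis \cite{acs}. Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{kams} proposed another model, in which all T-tessellations supported by a given pattern of Poisson lines receive the same weight. It serves as the reference measure for a class of Gibbs models.

The total weight must be finite for any of these models to exist. This is the purpose of the main theorem of \cite{kams}, its Theorem~1. The difficulty is combinatorial. A bound of the form $C^kk!$ on the number of T-tessellations supported by $k$ lines settles only the case of low intensities, and one needs such a bound with $C$ arbitrarily small when $k$ is large. It is provided by a theorem of Kahn \cite{kahn}, which is, to our knowledge, the only proof available so far. Kahn encodes a tessellation by some of its segment ends together with auxiliary counts. His decoder alternates sweeps that extend and cut segments, and its analysis involves a list of invariants. As the output is not known to be always the right tessellation, a further argument shows how to amend the code until it is.

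The proof below needs no iterative decoder, and it uses no result of \cite{kams} or \cite{kahn}. It has two steps. First, if one point of each segment is prescribed, only exponentially many tessellations remain. This is seen by deleting a single segment. Second, a point where two segments touch is a point of both, so that a matching of touching segments halves the number of points to be specified on them. If the matching is maximal, every other segment starts on a matched segment or on the boundary.

The first step is an adaptation to arbitrary directions of the bound of Ackerman, Barequet and Pinter \cite{abp} on rectangulations of a point set, itself based on a technique of Santos and Seidel \cite{ss}. The weights that we use also occur in the charging scheme of Ashbach and Pichini \cite{ap}, and similar prolongations of non-rectilinear segments are considered in \cite{flip}. From Kahn \cite{kahn} we retain two ideas: exponential factors are harmless, and the end of one segment helps to locate the segment that blocks it. The contribution of this paper is to combine the first step with a maximal matching, which reduces the theorem to an elementary count.

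Section~\ref{sec:space} states the two counting results. The finiteness theorem is stated in Section~\ref{sec:random}, where the range of admissible exponents is also clarified. Section~\ref{sec:gibbs} draws the consequences for Gibbs models. The domain is bounded throughout, and random objects are printed in bold. The proofs of the two counting results and of the theorem are given in full in the appendices.

\section{T-tessellations supported by a line pattern}
\label{sec:space}

Let $D$ be a compact convex polygon with non-empty interior and boundary $\partial D$. In a subdivision of $D$ into finitely many polygonal cells, a \emph{segment} is a maximal union of aligned contiguous edges. The subdivision is a \emph{T-tessellation} if no two segments are aligned and if, at each vertex other than a corner of $D$, exactly three edges meet, two of them being aligned. Segments that are not sides of $D$ are called \emph{internal}.

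We keep the notation of \cite{kams}. The set of T-tessellations of $D$ is $\cT$, and $\nseint{T}$ is the number of internal segments of $T$. For a finite line pattern $L$, the set $\cT(L)$ consists of the T-tessellations whose internal segments are supported by exactly the lines of $L$. Its cardinality is $\nttl{L}$. Thus $\nseint{T}=|L|$ for $T\in\cT(L)$.

A pattern $L$ is in \emph{general position} if each of its lines meets the interior of $D$, no three lines are concurrent, and no two lines meet on $\partial D$. Only two properties of T-tessellations will be used.

\begin{definition}
\label{def:system}
Let $L$ be in general position. A \emph{T-system} on $L$ is a family $(s_l)_{l\in L}$ of closed segments $s_l\subset l\cap D$ of positive length such that
\begin{itemize}
\item[(i)] their relative interiors are pairwise disjoint;
\item[(ii)] each end of each segment lies on $\partial D$ or in the relative interior of another segment.
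\end{itemize}
\end{definition}

The internal segments of a tessellation $T\in\cT(L)$ determine $T$, and they form a T-system. Indeed a crossing would be a vertex with four edges, and an end interior to $D$ is a T-vertex whose two aligned edges belong to another segment. It is therefore enough to count T-systems. There are finitely many on $L$, because each end is a point where a line meets another line or $\partial D$.

\begin{definition}
A \emph{marking} of $L$ is a family $(p_l)_{l\in L}$, where the \emph{mark} $p_l$ is a point of $l$ interior to $D$ and lying on no other line of $L$. A T-system \emph{fits} the marking if $p_l\in s_l$ for all $l\in L$.
\end{definition}

\begin{proposition}
\label{prop:marked}
Let $L$ consist of $k$ lines in general position. At most $10^k$ T-systems fit a given marking of $L$.
\end{proposition}

The reason is that a deleted segment can be put back, provided one remembers how many segments it blocked on each side of its mark. On average over the segments, these two numbers add up to at most $2$. The proof is in Appendix~\ref{app:marked}.

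It remains to find a short list of markings such that every T-system fits one of them. A maximal matching provides this list, as shown in Appendix~\ref{app:count}, and leads to the following bound.

\begin{proposition}
\label{prop:count}
If $L$ consists of $k\geq0$ lines in general position, then
\begin{equation}
\label{eq:count}
\nttl{L}\leq 10^k\,k!\,b_k,
\qquad\text{where}\quad
b_k=\sum_{0\leq m\leq k/2}\frac{2^m\,(2m+1)^{k-2m}}{m!\,(k-2m)!}.
\end{equation}
\end{proposition}

The generating function of the $b_k$ is finite everywhere. For $w\geq 0$, setting $r=k-2m$ gives
\begin{equation}
\label{eq:gf}
\sum_{k\geq0}b_kw^k
=\sum_{m\geq0}\frac{(2w^2)^m}{m!}\sum_{r\geq0}\frac{\big((2m+1)w\big)^r}{r!}
=\exp\left(w+2w^2e^{2w}\right).
\end{equation}
Although it is not needed for the theorem, Kahn's bound can be read off at once for patterns in general position.

\begin{corollary}
\label{cor:kahn}
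There is an absolute constant $C$ such that $\nttl{L}\leq(Ck/\log k)^k$ for every pattern $L$ of $k\geq2$ lines in general position.
\end{corollary}
\begin{proof}
Take $w=\frac13\log k$ in \eqref{eq:gf}. Then $w+2w^2e^{2w}=O(k)$, so that $b_k\leq (3/\log k)^k e^{O(k)}$. Insert this and $k!\leq k^k$ in \eqref{eq:count}.
\end{proof}

The bound is stated in \cite{kahn} with $(\log k)^{1-\epsilon}$ in place of $\log k$, but the estimates given there already yield the order found in Corollary~\ref{cor:kahn}. That order is optimal up to the value of $C$, by the example of \cite[Section 5]{kahn}.

\section{The completely random T-tessellation}
\label{sec:random}

Let $\LL$ be the set of lines of a stationary isotropic Poisson line process that hit $D$. Their number is Poisson distributed, with a mean denoted by $\lambda>0$. For the unit intensity used in \cite{kams}, $\lambda$ is the perimeter of $D$ divided by $\pi$. All functionals on $\cT$ are assumed to be measurable.

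\begin{definition}
A functional $F:\cT\to[0,\infty)$ is \emph{stable} if, for some constant $K\geq1$, one has $F(T)\leq K^{\nseint{T}}$ for all $T\in\cT$.
\end{definition}

\begin{theorem}
\label{thm:main}
If $F$ is stable, then
\begin{equation}
\label{eq:main}
\mean\sum_{T\in\cT(\LL)}F(T)^x<\infty
\end{equation}
for every $x\geq0$. If moreover $F$ is positive and $1/F$ is stable, then \eqref{eq:main} holds for every real $x$. More precisely, whenever $F(T)^x\leq K^{\nseint{T}}$ for all $T\in\cT$,
\begin{equation}
\label{eq:explicit}
\mean\sum_{T\in\cT(\LL)}F(T)^x\leq\exp\left(-\lambda+w+2w^2e^{2w}\right),
\qquad w=10K\lambda.
\end{equation}
\end{theorem}

The theorem follows from \eqref{eq:count} and \eqref{eq:gf}, see Appendix~\ref{app:main}.

In \cite{kams}, the conclusion \eqref{eq:main} is stated for stable $F$ and all real $x$. The proof there begins by raising the stability inequality to the power $x$, which requires $x\geq0$. For negative $x$ the statement itself needs an additional hypothesis, as the next example shows.

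\begin{example}
\label{ex:negative}
The functional $F(T)=\exp(-\nseint{T}^2)$ is positive and stable. A pattern in general position supports at least one T-tessellation: take its lines in turn and use each of them to split one cell. Hence, for every $x<0$,
\begin{equation*}
\mean\sum_{T\in\cT(\LL)}F(T)^x\geq\sum_{k\geq0}e^{-\lambda}\frac{\lambda^k}{k!}\,e^{|x|k^2}=\infty.
\end{equation*}
\end{example}

Theorem~\ref{thm:main} with $F\equiv1$ shows that $Z=\mean\nttl{\LL}$ is finite. The empty pattern alone contributes $e^{-\lambda}$, so $Z>0$. The distribution of the completely random T-tessellation,
\begin{equation*}
\mu(A)=Z^{-1}\mean\sum_{T\in\cT(\LL)}\mathbf{1}_A(T),\qquad A\subset\cT\text{ measurable},
\end{equation*}
is thus well defined at every intensity.

\section{Gibbsian extensions}
\label{sec:gibbs}

The Gibbs models of \cite{kams} have a stable unnormalized density $h$ with respect to $\mu$.

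\begin{corollary}
Let $h$ be stable and not $\mu$-almost everywhere zero. Then $h\mu$ can be normalized into a probability measure $P$, and $\int F^x\,dP<\infty$ for every stable $F$ and every $x\geq0$.
\end{corollary}
\begin{proof}
Both $h$ and $hF^x$ are stable. Apply Theorem~\ref{thm:main} to them with exponent $1$.
\end{proof}

\section{Discussion}

The argument uses very little about the Poisson process: only the law of the number of lines, and the fact that they are in general position. Inequality \eqref{eq:explicit} therefore holds unchanged for anisotropic or inhomogeneous Poisson line processes, as long as $\lambda$ is finite and general position holds almost surely.

No attempt has been made to optimize the constant $10$. For rectangulations, finer charging schemes are known to lower the corresponding constant \cite{ap}, and they may carry over to T-systems.

The bound \eqref{eq:explicit} is doubly exponential in $\lambda$. It gives existence in a fixed domain, but it is far too large to control a limit in growing domains. The questions raised in \cite{kams} about the exact value of $Z$ and about extensions to the whole plane are not addressed here.

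\appendix

\section{Proof of Proposition \ref{prop:marked}}
\label{app:marked}

We use induction on $k$, the case $k=0$ being trivial. Let $k\geq1$, orient each line, and let $\cA$ be the set of T-systems that fit the marking. In a system $T\in\cA$, say that $l$ has \emph{type} $(i,j)$ if the relative interior of $s_l$ contains $i$ ends of other segments before $p_l$ and $j$ after $p_l$. We claim that
\begin{equation}
\label{eq:claim}
\#\{T\in\cA: l\text{ has type }(i,j)\}\leq10^{k-1}
\qquad\text{for all } l,\ i,\ j.
\end{equation}

\paragraph{Deletion.}
Erase $s_l$ from such a system $T$. The $i+j$ ends that it blocked become loose. Treat them one at a time, in a fixed order of the lines, prolonging each segment beyond its loose end until it first meets $\partial D$ or another segment in its current state. No crossing is created, so (i) is preserved.

To check (ii), suppose that the segment on a line $a$ stops at a point $v\notin\partial D$ of the segment on a line $b$. By general position, $v$ lies on no third line. In particular it is not on $l$, and it lies strictly beyond the loose end. Before this step, every end of the segment on $b$ lay on $\partial D$, on $l$ or on another segment, which was not the case for $v$. So $v$ is in the relative interior of that segment.

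The result is a T-system $T'$ on $L\setminus\{l\}$. It fits the remaining marks, because segments have only grown.

\paragraph{Recovery.}
The segments of $T'$ that meet the relative interior of $s_l$ are exactly the $i+j$ prolonged ones. They meet it at the former loose ends, which are distinct points. Each end of $s_l$ lies on $\partial D$ or on a segment of $T'$. Hence, moving along $l$ from $p_l$, the ends of $s_l$ are the $(i+1)$-th point of $\partial D\cup T'$ met backwards and the $(j+1)$-th met forwards. Once $s_l$ is known, each segment that crosses it is restored by cutting it at $l$ and keeping the part containing its mark.

Thus, for fixed $l,i,j$, the map $T\mapsto T'$ is injective, and \eqref{eq:claim} follows from the induction hypothesis.

\paragraph{Averaging.}
Let $(i_l,j_l)$ be the type of $l$ in $T\in\cA$. There are $2k$ ends, and each lies on at most one other segment, so $\sum_l(i_l+j_l)\leq2k$. With $t_+=\max(t,0)$, this implies
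\begin{equation*}
k\leq\sum_{l\in L}(3-i_l-j_l)_+ .
\end{equation*}
Sum over $T\in\cA$ and use \eqref{eq:claim}:
\begin{equation*}
k\,|\cA|\leq k\,10^{k-1}\sum_{i,j\geq0}(3-i-j)_+
=k\,10^{k-1}(1\cdot3+2\cdot2+3\cdot1)=k\,10^k.
\end{equation*}
\hfill$\square$

\section{Proof of Proposition \ref{prop:count}}
\label{app:count}

Orient each line, so that each segment has a first end. Each chord $l\cap D$ is cut by the other lines into \emph{pieces}, and every segment of a T-system is a union of pieces.

Given a T-system, choose a maximal family of disjoint pairs of lines $\{a,b\}$ such that $s_a$ and $s_b$ touch. Let $m$ be the number of pairs. By maximality, two unpaired segments never touch. The first end of an unpaired segment therefore lies on $\partial D$ or on one of the $2m$ paired lines. Record the following data.
\begin{enumerate}
\item The $m$ pairs. There are at most $k!/\big(2^m\,m!\,(k-2m)!\big)$ possibilities.
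\item For each paired line $a$, with partner $b$, a direction in which $s_a$ extends from the point $a\cap b$. There are at most $2^{2m}$ possibilities.
\item For each unpaired line, the paired line, or else $\partial D$, on which the first end of its segment lies. There are at most $(2m+1)^{k-2m}$ possibilities.
\end{enumerate}
On each line $l$, the record singles out a piece contained in $s_l$. For a paired line, it is the piece leaving the contact point in the recorded direction. For an unpaired line, it is the piece following the first end; if that end is on $\partial D$, it is the point where $l$ enters $D$.

The midpoints of these pieces form a marking which depends only on the record, and the system fits it. By Proposition~\ref{prop:marked}, at most $10^k$ T-systems share a record. The number of records is at most
\begin{equation*}
\sum_{0\leq m\leq k/2}\frac{k!}{2^m\,m!\,(k-2m)!}\;2^{2m}\,(2m+1)^{k-2m}=k!\,b_k,
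\end{equation*}
and \eqref{eq:count} follows.
\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Given their number, the lines of $\LL$ are independent and distributed according to the invariant measure on lines hitting $D$. That measure gives no mass to the lines through a given point, nor to those that miss the interior of $D$. Hence $\LL$ is almost surely in general position.

Assume that $F(T)^x\leq K^{\nseint{T}}$ for all $T$. By Proposition~\ref{prop:count},
\begin{equation*}
\mean\sum_{T\in\cT(\LL)}F(T)^x
\leq\sum_{k\geq0}e^{-\lambda}\frac{\lambda^k}{k!}\,K^k\,10^k\,k!\,b_k
=e^{-\lambda}\sum_{k\geq0}b_k\,(10K\lambda)^k,
\end{equation*}
and \eqref{eq:gf} gives \eqref{eq:explicit}. The assumption holds for some $K$ if $F$ is stable and $x\geq0$, and also if $1/F$ is stable and $x<0$. This proves \eqref{eq:main} in both cases.
\hfill$\square$

\end{document}
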